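# Optimal learning rates for empirical risk minimizers under the margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Hölder smoothness $\beta$, margin exponent $\alpha$ and the strong density assumption in dimension $d$, plug-in classifiers have excess risk of order $n^{-\beta(1+\alpha)/(2\beta+d)}$. We ask for the best rate that minimization of the empirical misclassification error can attain in this model, when the hypothesis class and the penalty may be chosen freely before the data are seen. We determine this rate, up to a logarithmic factor, for all $\beta>1$ and $1\le\alpha\le d$. It equals the plug-in rate if and only if $\alpha(\beta-1)\le1$, and it is never faster than $n^{-1+1/((d+1)^2+1)}$. Our optimal rules interpolate the noisy labels. They come from a general construction that turns an adaptive sequence of statistical queries into one empirical risk minimization.

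**Short title.** Optimal Rates for Empirical Risk Minimizers

## 1. Introduction

We observe $n$ independent pairs $(X_i,Y_i)$ with a common law $P$ on $[0,1]^d\times\{0,1\}$. Write $P_X$ for the marginal law, $\eta(x)=P(Y=1\mid X=x)$, $g=2\eta-1$ and $f^*=\mathbf 1_{\{g\ge0\}}$. The excess risks of a decision rule $f$ and of a classifier $\hat f_n$ are
$$e(f)=\int|g|\,\mathbf 1_{\{f\ne f^*\}}\,dP_X,\qquad \mathcal E(\hat f_n)=\mathbb E\,e(\hat f_n).$$

**Assumption (MA).** *For all $t>0$, $\;P_X(0<|\eta-1/2|\le t)\le C_0t^\alpha$.*

Audibert and Tsybakov (2005) study the class $\mathcal P_\Sigma$ of laws that satisfy (MA), have a $\beta$-Hölder regression function and satisfy the strong density assumption. They show that a plug-in classifier attains on this class the rate
$$n^{-\frac{1+\alpha}{2+d/\beta}},\tag{1.1}$$
which can be *super-fast*, that is, faster than $n^{-1}$. This refuted the belief that plug-in rules are inferior to empirical risk minimization (ERM).

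Their paper leaves open whether ERM can be super-fast. Its published version (2007) refers on this point to the lower bound of Massart and Nédélec (2006). That bound concerns a different model, defined by the complexity of the decision set, and there it applies to every classifier.

Here we compare the two methods on the same model. *What is the best rate of an ERM rule on $\mathcal P_\Sigma$, over all hypothesis classes and all penalties?* For integers $1\le k\le d/\alpha$ put
$$b_k=\alpha+\frac{d-\alpha k}{\beta},\qquad \rho_k=\min\Big\{b_k-\frac1{k+1},\ \frac{d\,b_k}{d+k}\Big\},\qquad \rho=\max\Big\{\frac d\beta,\ \max_k\rho_k\Big\}.$$
We prove that for $\beta>1$ and $1\le\alpha\le d$ the answer is, up to a logarithmic factor,
$$n^{-\frac{1+\alpha}{2+\rho}}.\tag{1.2}$$
The index $k$ is the order to which $g$ may vanish. The range of $\alpha$ starts at the exponent of a transversal crossing of the level $1/2$. It ends where $\eta$ can no longer hit that level inside the support [cf. Audibert and Tsybakov (2005), Proposition 3.4].

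The rates (1.1) and (1.2) coincide exactly when $\alpha(\beta-1)\le1$. For $d=\alpha=1$, for example, the plug-in rate approaches $n^{-1}$ as $\beta$ grows, whereas the best ERM rate is $n^{-4/5}$ for every $\beta\ge2$.

The exponent $4/5$ has the following informal explanation. To locate a root of $g$ within $t$, one needs $t^{-2}$ observations, hence a window of width $w=1/(nt^2)$. The empirical error of a rule ignores the observations that it classifies correctly. To count these, the rule must predict the wrong label on part of the window. Relative accuracy $t$ requires doing so on a set of mass about $1/(nt)$, which costs $w/(nt)$ in excess risk. Equating this cost with $t^2$ gives $t^2=n^{-4/5}$.

Earlier results on ERM concern given classes. They include the cube root rate for half-spaces [Kim and Pollard (1990)], the rates for smooth boundaries [Mammen and Tsybakov (1999)] and lower bounds in aggregation [Lecué (2007)]. Interpolating estimators with optimal rates are constructed by Belkin, Rakhlin and Tsybakov (2019) and Mücke and Steinwart (2019). They select an interpolant by a separate estimation procedure, whereas here the selection must be made by a penalty fixed in advance.

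Our upper bound uses statistical queries [Kearns (1998)], counting by group tests [cf. Damaschke and Sheikh Muhammad (2010)] and barycentric spanners [Awerbuch and Kleinberg (2008)]. The use of exponentially many random tests was suggested by the random monotone sets of Talagrand (1996). Our lower bound adds correctly labelled points to the sample. This idea comes from monotone adversaries [Feige and Kilian (2001)]. Moitra, Perry and Wein (2016) show that such adversaries can move a statistical threshold, and Larsen, Pabbaraju and Shetty (2026) study the robustness of ERM to them. To our knowledge, (1.2) is the first determination of the optimal ERM exponent in this model.

## 2. Notation and definitions

Throughout, $\beta>1$ and $\ell$ is the largest integer strictly smaller than $\beta$. Polynomials have degree at most $\ell$, and $D$ is the dimension of their space. We write $\lambda$ for Lebesgue measure, $\mathcal B(x,r)$ for a closed Euclidean ball and $\|q\|_B=\sup_B|q|$, with $\|q\|_\emptyset=0$. Positive constants $c,C$ depend only on the parameters of the model and may change between occurrences. All statements are for $n$ large enough. We put
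$$\Lambda=\log^3n,\qquad e_T(f)=\int_T|g|\,\mathbf 1_{\{f\ne f^*\}}\,dP_X .$$

**Definition 2.1.** The class $\mathcal P_\Sigma$ consists of the laws $P$ such that:

1. Assumption (MA) holds.
2. The function $\eta:\mathbb R^d\to[0,1]$ is of class $C^\ell$ and, for all $x,x'$, differs at $x'$ from its Taylor polynomial at $x$ by at most $L\|x-x'\|^\beta$.
3. The marginal has a density between $\mu_{\min}>0$ and $\mu_{\max}$ on its support $A\subset[0,1]^d$, and $\lambda(A\cap\mathcal B(x,r))\ge c_0\lambda(\mathcal B(x,r))$ for $x\in A$ and $r\le r_0$.

The upper bounds hold for all values of the constants. In the lower bounds, $C_0,\mu_{\max}$ are assumed large enough and $c_0,r_0,\mu_{\min}$ small enough, in terms of $d,\alpha,\beta,L$.

**Definition 2.2.** An *ERM rule* is specified by a totally ordered class $\mathcal G$ of Borel decision rules and a function $\operatorname{pen}:\mathcal G\to\mathbb R$. These may depend on $n$ and on the model, but not on the sample. The rule returns the first minimizer of
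$$\sum_{i}\mathbf 1_{\{f(X_i)\ne Y_i\}}+\operatorname{pen}(f).\tag{2.1}$$
We require that this minimizer $\hat f_S$ exist for every sample $S$ of size $n$, and that $(S,x)\mapsto\hat f_S(x)$ be measurable.

Some convention on ties is necessary. With $\mathcal G$ the class of all rules and arbitrary tie-breaking, every classifier would agree almost everywhere with a minimizer.

**Definition 2.3.** A *query* $(B,U,u)$ consists of a Borel set $B\subset\mathbb R^d$, a Borel map $U:B\to[0,1]^D$ and a tolerance $u\in[n^{-1/2},1]$. An *answer* is either the word "light" or a pair $(\hat U,\hat g)\in[0,1]^D\times[-1,1]$ with coordinates in $n^{-1}\mathbb Z$. The answer "light" is *valid* if
$$P(X\in B,\,Y=1)\le\frac{\Lambda}{nu^2}.$$
A pair is *valid* if, for some probability measure $\nu$ on $B$,
$$\Big\|\hat U-\int U\,d\nu\Big\|_\infty\le u,\qquad\Big|\hat g-\int g\,d\nu\Big|\le u.$$
A *query algorithm* deterministically makes at most $n$ adaptive queries and outputs a decision rule. Its queries must belong to a fixed family of at most $\exp(C\log^2n)$ elements.

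## 3. Fast rates for ERM rules

We begin with a general result. An ERM rule can imitate any query algorithm, and a query is cheap if it is made where $\eta$ is close to $1/2$.

**Theorem 3.1.** *For every query algorithm there is an ERM rule $\hat f_n$, with a finite class and a unique minimizer in (2.1), that has the following property. Let $P_X$ have a density bounded by $\mu_{\max}$. With probability at least $1-C/n$, the rule $\hat f_n$ interpolates the sample, and there is a run of the algorithm with valid answers, queries $(B_j,U_j,u_j)$ and output $f$ such that, for all Borel sets $T$,*
$$e_T(\hat f_n)\le e_T(f)+\frac\Lambda n\Big(1+\sum_j\frac{\|g\|_{B_j\cap T}}{u_j}\Big).\tag{3.1}$$

**Proof.** See Section 6.1. ∎

Designing an algorithm for the cost in (3.1) gives the main upper bound.

**Theorem 3.2.** *Let $0<\alpha\le d$. There is an ERM rule with a finite class such that*
$$\sup_{P\in\mathcal P_\Sigma}\mathcal E(\hat f_n)\le C\Big(\frac{\log^5n}{n}\Big)^{\frac{1+\alpha}{2+\rho}}.$$

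**Proof.** See Section 6.2. ∎

The class in this theorem is very large. Its role is to identify the limit of the ERM principle, and we do not propose it for computation.

## 4. Lower bounds for ERM rules

Suppose that $\chi^2(\bar P_j,\bar P_0)\le\chi$ for $j=1,\dots,M$, and let $\mathcal A_1,\dots,\mathcal A_M$ be disjoint events. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_j\bar P_j^{\otimes N}(\mathcal A_j)\le M^{-1/2}e^{N\chi/2}.\tag{4.1}$$
For ERM rules, it suffices that the laws become close after correctly labelled data are added. In the next lemma all objects except $C$ may depend on $n$, and $e_j$ is the excess risk under $P_j$.

**Lemma 4.1.** *Let $M\ge2$, $n_1\to\infty$, $n_1/n\to0$ and $N=n+n_1$. Let $P_j$ and $\Pi_j\le CP_j$ be probability measures, and put $\bar P_j=(nP_j+n_1\Pi_j)/N$. Assume that:*

1. *$e_j(f)+e_{j'}(f)\ge2\Delta$ for all $f$ and all $j\ne j'$;*
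2. *$e_j(f)<\Delta$ implies $\Pi_j(f(X)\ne Y)\le\varepsilon$, where $\varepsilon\le1/2$;*
3. *$\chi^2(\bar P_j,\bar P_0)\le\chi$ for some $\bar P_0$ and all $j$, and $4n_1\varepsilon+N\chi\le\frac12\log M$.*

*Then every ERM rule satisfies $M^{-1}\sum_jP_j^{\otimes n}(e_j(\hat f_n)\ge\Delta)\ge1/10$.*

**Proof.** Let $\mathcal A_j$ be the set of $N$-samples containing an $n$-subsample $S$ such that $e_j(\hat f_S)<\Delta$ and $\hat f_S$ is correct on the other $n_1$ pairs. Adding these pairs leaves the criterion of $\hat f_S$ unchanged and decreases no other criterion. Thus $\hat f_S$ is the first minimizer for the whole $N$-sample. By condition 1, the sets $\mathcal A_j$ are disjoint.

Fix $j$. Take i.i.d. pairs $(\xi_i,Z_i)$, $i\le N$, where $\xi_i$ is Bernoulli with mean $n_1/N$, and $Z_i$ has law $\Pi_j$ if $\xi_i=1$ and $P_j$ otherwise. Then $Z\sim\bar P_j^{\otimes N}$. Given $Z$, the $\xi_i$ are independent with means $\gamma(Z_i)\le Cn_1/n$. Put $V=\sum_i\gamma(Z_i)(1-\gamma(Z_i))$.

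Given $\sum\xi_i=n_1$, the data split into independent samples $S\sim P_j^{\otimes n}$ and $S'\sim\Pi_j^{\otimes n_1}$. The contribution of $S$ to $V$ has mean $N\int\gamma(1-\gamma)^2d\bar P_j=(1-o(1))n_1$ and variance at most $Cn_1^2/n$. Let $s_j=P_j^{\otimes n}(e_j(\hat f_n)<\Delta)$. For a suitable $\epsilon_n\to0$, the event $G=\{Z\in\mathcal A_j,\ V\ge(1-\epsilon_n)n_1\}$ therefore satisfies
$$\mathbb P\Big(G\Bigm|\sum\xi_i=n_1\Big)\ge(s_j-\epsilon_n)(1-\varepsilon)^{n_1}.$$
On $G$, Fourier inversion gives
$$\mathbb P\Big(\sum\xi_i=n_1\Bigm|Z\Big)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\theta)}d\theta\le\frac{1+o(1)}{\sqrt{2\pi n_1}}.$$
By Stirling's formula, $\mathbb P(\sum\xi_i=n_1)\sim(2\pi n_1)^{-1/2}$. Hence
$$s_j\le\epsilon_n+(1+o(1))\,e^{2n_1\varepsilon}\,\bar P_j^{\otimes N}(\mathcal A_j),$$
uniformly in $j$ and in the ERM rule. By (4.1) and condition 3, the average of the $s_j$ is at most $2^{-1/4}+o(1)<9/10$. ∎

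**Theorem 4.2.** *Let $1\le\alpha\le d$. Every ERM rule satisfies*
$$\sup_{P\in\mathcal P_\Sigma}\mathcal E(\hat f_n)\ge c\,n^{-\frac{1+\alpha}{2+\rho}}.$$

**Proof.** See Section 6.3. ∎

The proof bounds an average over a fixed finite family of laws. It therefore also covers classes, penalties and orders drawn at random, independently of the sample.

**Corollary 4.3.** *Let $1\le\alpha\le d$. Some ERM rule attains the rate (1.1), up to a logarithmic factor, if and only if $\alpha(\beta-1)\le1$. Moreover,*
$$\frac{1+\alpha}{2+\rho}\le1-\frac1{(d+1)^2+1},$$
*with equality when $\alpha=d$ and $\beta\ge1+1/d$.*

**Proof.** The inequality $\rho_k>d/\beta$ is equivalent to $\alpha(\beta-k)>\max\{\beta/(k+1),k\}$. This implies $\alpha(\beta-1)>1$. Conversely, if $\alpha(\beta-1)>1$ it holds for $k=1$, since $\beta-1>\beta/2$ when $\beta>2$.

For the second claim, use $\rho\ge\min\{\alpha-1/2,\ \alpha d/(d+1)\}$. The resulting bound on the exponent increases with $\alpha$. At $\alpha=d$ we have $\rho=\max\{d/\beta,\ d^2/(d+1)\}$. ∎

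Large classes cannot be avoided in Theorem 3.2.

**Proposition 4.4.** *Let $1\le\alpha\le d$. An ERM rule on a countable class of VC dimension $V\ge1$ satisfies*
$$\sup_{P\in\mathcal P_\Sigma}\mathcal E(\hat f_n)+\frac{V\log n}n\ge c\,n^{-\frac{1+\alpha}{2+b_1}}.$$

**Proof.** See Section 6.4. ∎

Note that $b_1>\rho$. Thus, for every $\beta>1$, the rate (1.2) requires a class whose usual complexity term $V\log n/n$ exceeds that rate by a power of $n$.

We do not determine the optimal exponent for $\alpha<1$, where Theorem 3.2 gives an upper bound, or for $\alpha>d$. Super-fast rates can nevertheless be excluded for all $\alpha$.

**Proposition 4.5.** *For any $\alpha>0$ and $L$ large enough, every ERM rule has $\sup_{\mathcal P_\Sigma}\mathcal E(\hat f_n)\ge1/(10n)$.*

**Proof.** For $0\le\theta\le2/5$, let $X$ be uniform on $\{x\in[0,1]^d:x_1-\theta\in[0,\frac15]\cup[\frac25,\frac35]\}$. Let $Y=0$ on the first component and $Y=1$ on the second. These laws belong to $\mathcal P_\Sigma$. Suppose that the bound fails for all of them.

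For independent samples $S,S'$, with probability at least $4/5$ each of $\hat f_S,\hat f_{S'}$ is correct on the other sample. Both are then the first minimizer for $S\cup S'$, so they coincide. Hence the law of $\hat f_S$ in $L_1([0,1]^d)$ has an atom $f_\theta$ of mass at least $4/5$. By continuity in total variation, $f_\theta$ does not depend on $\theta$. Its excess risks at $\theta=0$ and $\theta=2/5$ are at most $1/(8n)$ each, but their sum is at least $1/2$. ∎

## 5. Polynomial lemmas

In this section $P\in\mathcal P_\Sigma$.

**Lemma 5.1.** *There is $c_1\in(0,1]$ such that, for $x\in A$, $0<r\le1$ and every polynomial $q$,*
$$P_X\big\{x'\in\mathcal B(x,r):|q(x')|\ge c_1\|q\|_{\mathcal B(x,r)}\big\}\ge c_1r^d.$$

**Proof.** We have $P_X(\mathcal B(x,r))\ge cr^d$. By compactness, $\lambda\{z\in\mathcal B(0,1):|q(z)|\le\epsilon\}\to0$ as $\epsilon\to0$, uniformly over polynomials with $\|q\|_{\mathcal B(0,1)}=1$. Rescale and use the upper bound on the density. ∎

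**Lemma 5.2.** *Let $K_0=1+2L/c_1$, $0<r\le1$ and $a>0$. The set*
$$\{x\in A:\ |g(x)|>K_0r^\beta,\ \|g\|_{\mathcal B(x,r)}\le a\}$$
*can be covered by at most $Ca^\alpha r^{-d}$ balls of radius $2r$.*

**Proof.** For $x$ in this set, apply Lemma 5.1 to the Taylor polynomial of $g$ at $x$. It shows that $0<|g|\le a$ on a subset of $\mathcal B(x,r)$ of mass at least $c_1r^d$. By (MA), at most $Ca^\alpha r^{-d}$ such balls can be disjoint. Double the balls of a maximal disjoint family. ∎

The last lemma is a standard sublevel estimate [cf. Carbery, Christ and Wright (1999)].

**Lemma 5.3.** *There is $c_2\in(0,1/5]$ with the following property. Let $q$ be a polynomial with $\|q\|_{\mathcal B(0,1)}\le1$. Suppose that its homogeneous part of some degree $1\le j\le k$ has norm at least $1/(2\ell)$ on $\mathcal B(0,1)$. Then, for $0<\epsilon\le1$,*
$$\lambda\{z\in\mathcal B(0,5c_2):|q(z)|\le\epsilon\}\le C\epsilon^{1/k}.$$

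**Proof.** All derivatives of $q$ are bounded by $C$ on the unit ball. So, for small $c_2$, its $j$th derivative in some fixed direction has modulus at least $1/(4\ell)$ on $\mathcal B(0,5c_2)$. Consider a chord in that direction. If the sublevel set has length greater than $(j+1)s$ on the chord, it contains $j+1$ points at mutual distances at least $s$. Their divided difference gives $1/(4\ell\,j!)\le(j+1)\epsilon s^{-j}$. Fubini's theorem completes the proof. ∎

## 6. Proofs

### 6.1. Proof of Theorem 3.1

Partition $[0,1]^d$ into equal cubes of volume at most $n^{-8}$, called *atoms*. With probability at least $1-Cn^{-6}$, the $X_i$ lie in distinct atoms. We argue on this event.

**Step 1: trees of tests.** A *test* $(W,y)$ is *negative* if the sample has no pair with $X_i\in W$ and $Y_i=y$, and *positive* otherwise. Consider a finite binary tree of tests with a decision rule at each leaf. Assume that, on each path, negative tests with different labels have disjoint sets.

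To a leaf with rule $f$ we attach all rules obtained by two operations. First replace $f$ by arbitrary constants on at most $n$ atoms. Then assign the value $1-y$ on $W$, for each negative test $(W,y)$ on the path.

Order the leaves lexicographically, negative before positive. List the attached rules in this order, deleting repetitions. Give them strictly increasing penalties in $[0,1)$, so that (2.1) has a unique minimizer.

The leaf reached by the sample has an attached rule with no errors. The path to any earlier leaf declares negative a test that is in fact positive, so all its rules make an error. Hence the minimizer interpolates the sample and is attached to the true leaf.

The modified atoms have total mass at most $Cn^{-7}$. On $\{f^*=y\}$, the conditional probability of the label $y$ is at least $\max\{1/2,|g|\}$. A negative test $(W,y)$ therefore increases $e_T$ by at most
$$\min\{1,\,2\|g\|_{W\cap T}\}\;P(X\in W,\,Y=y).\tag{6.1}$$
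Positive tests cost nothing.

**Step 2: a random tree.** Call a set $H$ *good* if $P(X\in H,Y=1)\le\Lambda/(2n)$. For a fixed $H$ we construct a random tree whose tests avoid $H$. We analyse it for good $H$ and a sample of size $n'=n-1$.

Give each atom an independent fair colour in $\{0,1\}$. To answer a query $(B,U,u)$, we estimate
$$I=\mathbb E\big[\phi(X)\mathbf 1_{\{Y=y\}}\big]$$
for both labels $y$ and for the $D+1$ functions $\phi=\mathbf 1_{B\setminus H}$ and $\phi=U_i\mathbf 1_{B\setminus H}$. Let $N$ be the sum of $\phi(X_i)$ over the observations whose label and colour both equal $y$.

Observations in distinct atoms have independent colours. By Bernstein's inequality and a union bound, with probability at least $1-Cn^{-2}$ we have, for all queries in the fixed family,
$$|2N/n'-I|\le C\big(\sqrt{I/n}\,\log n+\log^2n/n\big).\tag{6.2}$$

We now estimate $N$. A *trial at level* $\kappa\in(0,1]$ gives every atom a fresh independent mark, uniform on $\{i/(3n):1\le i\le3n\}$. It then makes the test $(W,y)$ with
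$$W=\{x:\ \operatorname{colour}(x)=y,\ \operatorname{mark}(x)>e^{-\kappa\phi(x)}\}\subset B\setminus H.$$
For $z\in[1/e,1]$, a mark is at most $z$ with probability between $z(1-1/n)$ and $z$. Given the sample and the colours, the trial is thus negative with probability between $e^{-\kappa N-1}$ and $e^{-\kappa N}$.

Put $s=u^{-1}\log^2n$. Go through the levels $\kappa=1,1/2,1/4,\dots$, down to the first one below $1/n$, making at most $e^s$ trials at each. Stop at the first negative trial. If it is trial number $J$ at level $\kappa$, return $\hat N=\kappa^{-1}\log J$. If there is none, return $0$.

For the analysis, extend each sequence of trials indefinitely, and let $J_\kappa$ be its first negative index. This variable is geometric. With probability at least $1-n^{-4}$, we therefore have $|\log J_\kappa-\kappa N|\le C\log n$ at all levels. The procedure then finds a negative trial, because $\kappa N\le1$ at the last level. At the stopping level $\kappa N\le2s$. Also, either $\kappa=1$, or the preceding level was exhausted and $2\kappa N\ge s/2$. Consequently
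$$|\hat N-N|\le C\log n+\frac{CuN}{\log n}.$$
Together with (6.2), this gives, for $\hat I=2\hat N/n'$,
$$|\hat I-I|\le\frac{Cu}{\sqrt{\log n}}\Big(I+\frac\Lambda{nu^2}\Big).\tag{6.3}$$

Answer "light" if the resulting estimate of $P_X(B\setminus H)$ is at most $\Lambda/(4nu^2)$. Then $P_X(B\setminus H)\le\Lambda/(2nu^2)$, and the answer is valid because $H$ is good. Otherwise $P_X(B\setminus H)\ge\Lambda/(8nu^2)$. By (6.3), ratios of our estimates then give the means of $U$ and $g$ under $P_X(\cdot\mid B\setminus H)$ within $o(u)$. Clipping and rounding produces a valid answer.

Each estimate involves at most one negative test $(W,y)$. Condition on the sample, the colours and all test outcomes. In this trial, the marks of the atoms without observations remain independent and uniform. Their contribution to $P(X\in W,Y=y)$ has mean at most $\kappa I+1/(3n)$ and variance at most $Cn^{-8}$. The other atoms contribute at most $Cn^{-7}$. By (6.2), $I\le C(N+\log^2n)/n$. Chebyshev's inequality now gives, except with probability $Cn^{-6}$,
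$$P(X\in W,\,Y=y)\le\frac{C\log^2n}{nu}.\tag{6.4}$$

There are at most $Cn$ estimates. Thus, with probability at least $1-Cn^{-2}$, the tree *succeeds*, meaning that all answers are valid and all negative tests satisfy (6.4). Its colours and marks form a uniform element $\omega$ of a finite set $\Omega$, which can be taken independent of $H$.

**Step 3: removing the randomization.** We read $\omega$ from the position of one observation. Cut $[0,1]^d$ along the first coordinate into $n$ equal slices. Cut each slice into $|\Omega|$ equal slabs, indexed by $\omega$. Let $H_j$ be the union of the first $j$ slices.

Test the slabs from left to right, with label $1$, until one is positive. If this is slab $\omega$ of slice $j$, continue with the tree of Step 2 for $(H_j,\omega)$. If none is positive, take $j=n$ and answer every query with "light", which is valid when $H_n$ is good. The whole tree is deterministic. It satisfies the disjointness condition of Step 1, since the later tests avoid $H_j$ and are separated by colour.

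Suppose that some $H_j$ is not good, and let $j_0$ be the first such index. Selecting $j\ge j_0$ requires that $H_{j_0-1}$ contain no observation with label $1$. This has probability at most $e^{\mu_{\max}-\Lambda/2}$.

If a positive slab $(j,\omega)$ is selected and its tree fails, then some $X_i$ lies in that slab. The tree does not see $X_i$, so it also fails on the other $n-1$ observations. By independence, the probability that this happens with a good $H_j$ is at most
$$n\sum_{j:\,H_j\text{ good}}\ \sum_{\omega}\frac{\mu_{\max}}{n|\Omega|}\,P^{\otimes(n-1)}\big(\text{tree }(H_j,\omega)\text{ fails}\big)\le\frac Cn .$$
Outside these events, the negative slabs cost at most $\Lambda/(2n)$ in total. Summing (6.1) over the other negative tests and using (6.4) proves (3.1). ∎

### 6.2. Proof of Theorem 3.2

Let $h$ be the smallest power of $1/2$ such that $t=h^\beta$ satisfies $nt^{2+\rho}\ge\log^5n$. Put $r_*=t^{\rho/d}$. Then $r_*\le h$, and
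$$\frac\Lambda{nu^2}\le\frac{r_*^d}{\log^2n}\qquad\text{for }u\ge t.\tag{6.5}$$

For a dyadic cube $Q$ of side $r\le1$, let $Q^*$ be the concentric closed cube of side $3r$. Let $U_Q$ be the vector of monomials in the affine coordinates that map $Q^*$ onto $[0,1]^d$. Write $p_Q=\langle\theta_Q,U_Q\rangle$ for the Taylor polynomial of $g$ at the centre of $Q$.

Since $g$ is bounded and Hölder, its derivatives up to order $\ell$ are bounded. We can therefore fix $L_1\ge1$ such that $g$ is $L_1$-Lipschitz and
$$\|\theta_Q\|_1\le L_1,\qquad\|g-p_Q\|_{Q^*}\le L_1r^\beta.$$
We also require that, for $x\in Q$, the homogeneous parts of $z\mapsto p_Q(x+z)$ have norm at most $L_1$ on the unit ball. Set
$$K_1=1+3\sqrt d\,L_1,\qquad K_2=(D+6)L_1,\qquad K_3=2DK_2,\qquad K_4=K_3/c_1,$$
and $T=\{x\in A:|g(x)|>(K_0+2K_4)t\}$. By (MA), the complement of $T$ contributes at most $Ct^{1+\alpha}$ to any excess risk.

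We describe a query algorithm and analyse it when all answers are valid.

**Step 1: localization.** Start with $Q=[0,1]^d$. For a cube of side $r$, make the query $(Q^*,U_Q,r)$.

- If the answer is "light", output $0$ on $Q$.
- If $|\hat g|>K_1r$, output $\mathbf 1_{\{\hat g>0\}}$ on $Q$. This agrees with $f^*$.
- Otherwise $\|g\|_{Q^*}\le2K_1r$. Process the children of $Q$ if $r>h$, and declare $Q$ *active* if $r=h$.

Every queried cube satisfies $\|g\|_{Q^*}\le4K_1r$. If the answer is "light" and $4K_1r\le1/2$, then $\eta\ge1/4$ on $Q^*$, and (6.5) gives $P_X(Q^*)\le4r^d/\log^2n$. Such a cube $Q$ does not meet $A$. The remaining light cubes are bounded in number and contribute at most $C\Lambda/n$ to the excess risk.

Each query contributes at most $4K_1\Lambda/n$ to (3.1), and only if $Q^*$ meets $T$. To count these cubes, apply Lemma 5.2 with radius $h$ to $T\cap\{|g|\le h\}$. Apply it also with radius $a/K_0$ to $A\cap\{a<|g|\le2a\}$, for dyadic $a$ between $h$ and $\min\{1,4K_1r\}$. Since $\alpha\le d$, this covers $T\cap\{|g|\le4K_1r\}$ by $Ch^{\alpha-d}\log n$ balls of radius at most $Cr$. Summing over $r$, the total contribution of Step 1 is at most
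$$Ch^{\alpha-d}\log^5n/n.\tag{6.6}$$

**Step 2: a pass in an active cube.** Fix an active cube $Q$, and write $p=p_Q$, $U=U_Q$. We keep a list of pairs $(v,a)\in\mathbb R^D\times\mathbb R$. Let $\mathcal K$ be the set of polynomials $\langle\theta,U\rangle$ such that $|\langle\theta,v\rangle-a|\le1$ for all listed pairs. Initially the $v$ are the coordinate vectors divided by $L_1$, with $a=0$, so that $p\in\mathcal K$. Define
$$\operatorname{wid}(x)=\sup_{q,q'\in\mathcal K}|q(x)-q'(x)|.$$

A *pass with budget* $\Gamma\ge4K_4$ goes through the levels $u=2^it\in[t,1]$ in decreasing order. At the start of level $u$ it fixes the window
$$O_u=\Big\{x\in Q^*:\sup_{q\in\mathcal K}|q(x)|\le2\Gamma u\Big\}.$$
It then repeats the following round. Choose listed vectors $v_1,\dots,v_D$ with maximal $|\det|$. Let $\theta_1,\dots,\theta_D$ be the dual basis and $q_i=\langle\theta_i,U\rangle$. Query the $2D$ sets
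$$\{x\in O_u:\pm q_i(x)>K_2u\}$$
with the map $U$ and tolerance $u$. If all answers are "light", the level ends. Otherwise, append $(\hat U,\hat g)/(3L_1u)$ to the list, using the first answer that is not "light".

The polynomial $p$ stays in $\mathcal K$, because $|\langle\theta_Q,\hat U\rangle-\hat g|\le L_1u+L_1t+u\le3L_1u$.

By Cramer's rule and maximality, $|\langle\theta_i,v\rangle|\le1$ for every listed $v$. In particular $\|\theta_i\|_1\le DL_1$. For the index $i$ of the answer used, it follows that $|\langle\theta_i,\hat U\rangle|\ge(K_2-DL_1)u=6L_1u$. Each addition thus at least doubles the maximal determinant, which lies between $L_1^{-D}$ and $D!\,t^{-D}$. A pass therefore makes at most $C\log n$ queries.

At the end of level $u$, put
$$E_u=\{x\in Q^*:\ |p(x)|\le\Gamma u,\ \operatorname{wid}(x)>K_3u\}.$$
Since $\operatorname{wid}\le2\sum_i|q_i|$, the set $E_u\cap O_u$ is covered by $2D$ light sets. Each has mass at most $4\Lambda/(nu^2)$, as $\eta\ge1/4$ on $Q^*$. At the first level $O_u=Q^*$. At later levels $E_u\setminus O_u\subset E_{2u}$, because $2K_3\le\Gamma$. Summing a geometric series, we get
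$$P_X(E_u)\le\frac{C\Lambda}{nu^2}.\tag{6.7}$$

Now let $x\in A\cap Q$, $0<r\le h$, and let $q\in\mathcal K$ at any time after the pass. Lemma 5.1, (6.5) and (6.7) give
$$\begin{gathered}\|p\|_{\mathcal B(x,r)}\le\Gamma u\ \text{ and }\ \|q-p\|_{\mathcal B(x,r)}>K_4u\\ \Longrightarrow\quad P_X(E_u\cap\mathcal B(x,r))\ge c_1r^d\ \text{ and }\ r<r_*.\end{gathered}\tag{6.8}$$

**Step 3: the budgets.** For $1\le k\le\ell$ put
$$\tau_k=\min\{r_*^k,\ t^{1/(k+1)}\},\qquad\Gamma_k=4K_4(1+\tau_k/t).$$
In every active cube, make pass $1$ with budget $\Gamma_1$, and then compute $a_Q=\sup_{q\in\mathcal K}\|q\|_{Q^*}$. Clearly $a_Q\ge\|p\|_{Q^*}$. If $Q$ meets $A$, apply (6.8) with $r=h$ and the smallest level satisfying $\Gamma_1u\ge\|p\|_{Q^*}$. By equivalence of norms on polynomials,
$$a_Q\le C(\|p\|_{Q^*}+t).\tag{6.9}$$
For each $k=2,\dots,\ell$ with $a_Q\le K_5h^k$, make pass $k$ with budget $\Gamma_k$, keeping the list. The constant $K_5$ is fixed below. Finally choose any $\hat p\in\mathcal K$ and output $\mathbf 1_{\{\hat p\ge0\}}$ on $Q$.

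If invalid answers make $\mathcal K$ empty or a pass too long, stop and output $0$ on $Q$. There are then at most $Ch^{-d}\log n\le n$ queries in all cases. Each is determined by its cube and at most $C\log n$ earlier answers. So the requirements of Definition 2.3 hold.

**Step 4: errors in an active cube.** Let $x\in T\cap Q$ be misclassified. Then $p(x)$ has the sign of $g(x)$, and there is a level $u$ such that
$$K_4u<|p(x)|\le2K_4u,\qquad|\hat p(x)-p(x)|>K_4u.$$
Thus the second hypothesis of (6.8) holds with $q=\hat p$ for every $r$.

Let $a_j$ be the norm on the unit ball of the degree $j$ homogeneous part of $z\mapsto p(x+z)$. Choose $k\in\{1,\dots,\ell\}$ maximizing $a_kr_*^k$. Then $a_jr^j\le a_kr^k$ when $j\le k$ and $r\ge r_*$, and also when $j\ge k$ and $r\le r_*$. In particular,
$$\|p\|_{\mathcal B(x,r)}\le2K_4u+\ell L_1r^k\le2K_4(u+r^k),\qquad r_*\le r\le1.\tag{6.10}$$

If $u\ge h^k$, then $\|p\|_{\mathcal B(x,r_*)}\le\Gamma_1u$, contradicting (6.8). So $u<h^k$, and (6.9) and (6.10) give $a_Q\le Ch^k$. We take $K_5$ equal to this constant, so that pass $k$ is made in $Q$.

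Applying (6.8) to pass $k$ shows that $\|p\|_{\mathcal B(x,r_*)}>\Gamma_ku$. By (6.10), this excludes $\tau_k=r_*^k$. Hence $\tau_k=t^{1/(k+1)}$, and so $\Gamma_k^{-1/k}\le\tau_k$.

Since $|p(x)|\le\Gamma_ku/2$, there is $r_x\in(0,r_*)$ with $\|p\|_{\mathcal B(x,r_x)}=\Gamma_ku$. Moreover $a_jr_x^j\ge\Gamma_ku/(2\ell)$ for some $1\le j\le k$. Apply Lemma 5.3 to $z\mapsto p(x+r_xz)/(\Gamma_ku)$, and then (6.8) with $r=c_2r_x$. With $E_u$ taken from pass $k$, we obtain
$$P_X\big(\mathcal B(x,5c_2r_x)\cap\{|p|\le2K_4u\}\big)\le C\tau_kr_x^d\le C\tau_kP_X\big(E_u\cap\mathcal B(x,c_2r_x)\big).$$
By the Vitali covering lemma and (6.7), the misclassified points with given $(k,u)$ have mass at most $C\tau_k\Lambda/(nu^2)$. On them $|g|\le Cu$. Summing over $u$, their contribution to $e_T$ is at most $C\tau_k\Lambda/(nt)\le C\Gamma_k\Lambda/n$.

**Step 5: summation.** On $O_u$ in pass $k$ we have $|g|\le3\Gamma_ku$. The queries of this pass and the errors assigned to it therefore contribute at most $C\Gamma_k\Lambda\log n/n$ to (3.1). They contribute nothing unless $Q^*$ contains a point $x\in T$.

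Whenever pass $k$ is made, $\|p\|_{Q^*}\le Ch^k$, so such a point satisfies $\|g\|_{\mathcal B(x,h)}\le Ch^k$. By Lemma 5.2, there are at most $Ch^{\alpha k-d}$ such cubes. In particular, there are none if $k>d/\alpha$. Add (6.6), and use $h^{\alpha k-d}=t^{\alpha-b_k}$ and $\log^5n/n\le t^{2+\rho}$. Theorem 3.1 gives
$$\mathcal E(\hat f_n)\le Ct^{1+\alpha}\Big(1+\sum_{k\le\min\{\ell,\,d/\alpha\}}t^{\rho-b_k}(t+\tau_k)\Big).$$
The inequality $\rho\ge\rho_k$ says precisely that $t^{\rho-b_k}\tau_k\le1$. Since $b_1\le d$, we also have $\rho\ge\rho_1\ge b_1-1\ge b_k-1$. Hence $\mathcal E(\hat f_n)\le Ct^{1+\alpha}$. ∎

### 6.3. Proof of Theorem 4.2

Indices $k\ge\beta$ have $\rho_k<d/\beta$. So fix an integer $k<\beta$ with $1\le k\le d/\alpha$. Let $t\to0$ be chosen later, and put $h=t^{1/\beta}$ and $\delta=t^{1/k}=o(h)$. Write $x=(z,v)\in\mathbb R^{d-1}\times\mathbb R$. If $d=1$, then $\alpha=k=1$, the variable $z$ is absent and $m=1$ below.

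**The support.** For $d\ge2$ let $\zeta=(d-\alpha k)/(d-1)\in[0,1]$. Consider the numbers $\frac14+\sum_i\epsilon_i2^{-i-1}$, where the sum is over $i\ge1$ with $2^{-i-1}\ge h$. The digit $\epsilon_i\in\{0,1\}$ is free if the integer part of $\zeta i$ exceeds that of $\zeta(i-1)$, and is zero otherwise.

The $(d-1)$-fold product of this set consists of $m\asymp h^{\alpha k-d}$ points $z_j$, which are $h$-separated in the sup norm. For $h\le s\le1$, they are covered by $Cs^{\alpha k-d}$ cubes of side $s$. Note that $t^\alpha\asymp mt^{b_k}$. Put $l=\delta(h/\delta)^\zeta/8$, so that $l\le h/8$ and $ml^{d-1}\asymp\delta^{\alpha k-1}$. Define
$$A=\big\{(z,v):\ \min_j\|z-z_j\|_\infty\le l+v,\ \ v\in[\delta,2\delta]\cup[4\delta,1/8]\big\}.$$

This set is a union of translates of $\{\|z\|_\infty\le v,\ v\in[\delta,2\delta]\cup[4\delta,1/8]\}$. The latter consists of two convex bodies, each containing a ball of radius comparable to its diameter. Their distance is comparable to the diameter of the smaller one. Hence $A$ satisfies the regularity condition of Definition 2.1, with constants independent of $t$.

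The section of $A$ at height $v$ has volume at most $C(\delta^{\alpha k-1}+mv^{d-1})$. It is also at most $Cv^{\alpha k-1}$. For $v\le h$ this follows from the first bound and $\alpha k\ge1$, and for $v\ge h$ from the covering property. Thus
$$V_w:=\lambda(A\cap\{v\le w\})\le C\min\{w^{\alpha k},\ t^\alpha w/\delta+mw^d\}.\tag{6.11}$$
The part of $A$ with $v\le2\delta$ consists of $m$ disjoint blocks $A_j$, each of volume at least $ct^\alpha/m$.

**The laws.** Let $0\le\varphi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Let $\psi_0$ be smooth, compactly supported and equal to $v^k$ on $[0,1]$. Let $\psi_1\ge0$ be smooth, nonzero and supported in $(\frac1{16},\frac18)$. For $\sigma\in\{0,1\}^m$ put
$$g_\sigma(x)=a\Big[\psi_0(v)-3^kt\sum_j\sigma_j\varphi\Big(\frac{x-(z_j,0)}h\Big)\Big]+\gamma_\sigma\psi_1(v),\qquad o_\sigma=\frac{1+g_\sigma}{1-g_\sigma}.$$
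Here $a>0$ is a small constant and $\gamma_0=0$. By the intermediate value theorem, we can choose $0\le\gamma_\sigma\le Ctmh^d$ so that $\int_Ao_\sigma=\int_Ao_0$.

Let $Z=\int_A(1+o_0)$. Define $P_\sigma$ by the density $1/Z$ on $A\times\{0\}$ and the density $p_\sigma=o_\sigma/Z$ on $A\times\{1\}$. Its regression function is $(1+g_\sigma)/2$. For small $a$, we have $|g_\sigma|\le1/2$, and the Hölder condition holds because $t=h^\beta$ and the bumps have disjoint supports.

On $A$ we have $|g_\sigma|\ge cv^k$. The sign is positive except on the blocks $A_j$ with $\sigma_j=1$. Hence (6.11) gives (MA), and $P_\sigma\in\mathcal P_\Sigma$.

By the Varshamov–Gilbert argument, there are $M\ge e^{m/8}$ vectors $\sigma$ at mutual Hamming distances at least $m/4$. In particular $M\ge2$. For these vectors, condition 1 of Lemma 4.1 holds with $\Delta=ct^{1+\alpha}$.

**The term $d/\beta$.** Take $k=1$. We have $\chi^2(P_\sigma,P_0)\le Cmt^{2+d/\beta}$. Choose $t=cn^{-1/(2+d/\beta)}$ with $c$ small, and apply (4.1) to the disjoint events $\{e_\sigma(\hat f_n)<\Delta\}$. This gives a lower bound of order (1.1).

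**The term $\rho_k$.** Put
$$w=\min\{\delta^{1/(k+1)},\ t^{b_k/(d+k)}\},\qquad A^+=A\cap\{v>w\}.$$
Since $b_k\le d/k$, we have $w/\delta\to\infty$. Also $w\to0$, so $c\le\lambda(A^+)\le1$.

Let $C_1$ satisfy $|p_\sigma-p_0|\le C_1t$, and put $n_1=\lceil2C_1nt\rceil$. Let $\Pi_\sigma$ be the probability measure on $A^+\times\{1\}$ with density
$$\frac n{n_1}(p_0-p_\sigma)+s_\sigma,$$
where $s_\sigma$ is the normalizing constant. The first term has modulus at most $1/2$, so $1/2\le s_\sigma\le C$. The density is therefore nonnegative, and $\Pi_\sigma\le CP_\sigma$.

On $A^+$ we have $g_\sigma\ge cw^k$. Hence $\Pi_\sigma(f(X)\ne Y)\le Ce_\sigma(f)/w^k$, and condition 2 holds with $\varepsilon=Ct^{1+\alpha}/w^k\to0$.

The densities of $\bar P_\sigma$ and $\bar P_0$ agree for the label $0$. For the label $1$, they differ by at most $C_1t$ on $\{v\le w\}$ and by a constant on $A^+$. This constant is $O(tV_w)$, because both measures have mass one. We can thus take $\chi=Ct^2V_w$.

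By the definition of $w$, we have $w/\delta\le w^{-k}$ and $w^d\le t^{b_k}w^{-k}$. Using (6.11) and $t^\alpha\asymp mt^{b_k}$, we find
$$4n_1\varepsilon+N\chi\le Cnt^2\big(t^\alpha w^{-k}+t^\alpha w/\delta+mw^d\big)\le Cmn\,t^{2+b_k}w^{-k}=Cmn\,t^{2+\rho_k}.$$
For $t=cn^{-1/(2+\rho_k)}$ with $c$ small, this is at most $m/16\le\frac12\log M$. Also $n_1\to\infty$ and $n_1/n\to0$. Lemma 4.1 gives the lower bound $cn^{-(1+\alpha)/(2+\rho_k)}$. Taking the largest of these bounds proves the theorem. ∎

**Remark 6.1.** For $\alpha=k=1$ the same proof works with $A=[0,1]^d$. Then $V_w=w$, and (MA) follows from $\partial g_\sigma/\partial v\ge a/2$. So for $\alpha=1$ and $\beta>2$, ERM is slower than (1.1) already on the cube.

### 6.4. Proof of Proposition 4.4

Use the functions $g_\sigma$ of Section 6.3 with $k=1$, now with $P_X$ uniform on $A$. These laws also belong to $\mathcal P_\Sigma$. Put $g'_\sigma=g_\sigma+t\operatorname{sign}g_\sigma$ on the blocks and $g'_\sigma=g_0+C_2t$ on the rest of $A$. For large $C_2$, the function $\kappa=|g'_\sigma|-|g_\sigma|$ lies in $[t,Ct]$.

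Given a sample $S$ for $g_\sigma$, independently correct each label that disagrees with $f^*_\sigma(X_i)$, with probability $\kappa(X_i)/(1-|g_\sigma(X_i)|)$. The result is an i.i.d. sample $S'$ for $g'_\sigma$. Let $J(f)$ count the corrected observations at which $f\ne f^*_\sigma$. Passing from $S$ to $S'$ changes (2.1) by $2J(f)$ plus a term independent of $f$. Therefore $J(\hat f_{S'})\le J(\hat f_S)$.

For fixed $f$, we have $\mathbb EJ(f)\asymp nt\,P_X(f\ne f^*_\sigma)$. We use the relative deviation inequalities for VC classes [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. In integrated form, they bound the expectations of $\sup_f(\mathbb EJ(f)-2J(f))$ and $\sup_f(J(f)-2\mathbb EJ(f))$ by $CV\log n$. Since $|g_\sigma|\ge ct$ on $A$, it follows that
$$t\,\mathbb E\,P_X(\hat f_{S'}\ne f_\sigma^*)\le C\,\mathbb E\,e_\sigma(\hat f_S)+CV\log n/n.\tag{6.12}$$

The laws defined by $g'_\sigma$ and $g'_0$ differ only on the blocks. Their $\chi^2$ divergence is thus at most $Ct^{2+\alpha}\le Cmt^{2+b_1}$. The $M$ selected Bayes rules disagree pairwise on sets of mass at least $ct^\alpha$. Take $t=cn^{-1/(2+b_1)}$ with $c$ small. By (4.1), the left side of (6.12) is at least $ct^{1+\alpha}$ for some $\sigma$. ∎
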